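# A PATH-FOLLOWING INTERIOR-POINT ALGORITHM FOR MONOTONE LCP WITH POLYLOGARITHMIC AVERAGE COMPLEXITY UNDER RANDOM ROTATIONS OF THE CAYLEY TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimes and Achache solve the monotone linear complementarity problem (LCP) in $\mathcal O(\sqrt n\log\frac n\epsilon)$ full-Newton steps from a well-centered point. We give a deterministic feasible full-step algorithm that keeps this bound on every problem and whose dependence on $n$ is only polylogarithmic on average. The average is defined as follows. Scale the problem so that the initial point of the central path is $x=y=(1,\dots,1)^T$, and multiply the Cayley transform of its matrix on the left by a uniformly random rotation, keeping the initial point fixed. For every positive semidefinite matrix, the expected number of iterations on the resulting problem is $\mathcal O(\sqrt{\log n}\,\log\frac n\epsilon)$. An iteration solves $\mathcal O(\log n)$ Newton systems with one coefficient matrix. The bound also holds with high probability, and it covers a class of random self-dual linear programs. The data are drawn once, and no assumption is made on the iterates.

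**Mathematics Subject Classification.** 90C33, 90C51, 60B20.

**Keywords.** Monotone linear complementarity problem, interior-point algorithm, central path, average complexity, Haar measure.

## 1. INTRODUCTION

Kojima, Mizuno and Yoshise [16] showed that a path-following interior-point algorithm (IPA) reduces the duality gap of a monotone LCP by a constant factor in $\mathcal O(\sqrt n)$ Newton steps. Many search directions are now known to give the same bound. Darvay [7] obtained one for linear optimization (LO) by applying $\psi(t)=\sqrt t$ to the centering equations, a device called algebraic equivalent transformation (AET). Kheirfam and Nasrollahi [14] treated integer powers of the square root. Grimes and Achache [13] analyzed $\psi(t)=t^{5/2}$ for monotone LCP and proved the bound $\mathcal O(\sqrt n\log\frac n\epsilon)$. Their update parameter $\theta=1/(35\sqrt{2n})$ is fixed, so their method uses this order of steps on every problem.

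The factor $\sqrt n$ is also present in wide-neighborhood methods [1]. It remains in the monotone case of the recent work of Ma, Végh and Vladu [19], which improves the dependence on the handicap for sufficient matrices. For LO, Lee and Sidford [17] replace $n$ by the rank of the constraint matrix, up to logarithmic factors. The examples of Deza, Nematollahi and Terlaky [9] show that $\sqrt n$ is nearly optimal in the worst case for methods that stay close to the usual central path.

In practice, adaptive IPAs need far fewer iterations, which has motivated probabilistic analyses. Mizuno, Todd and Ye [20] derived "anticipated" factors $n^{1/4}$ and $\log n$ for LO. As they point out, their argument is heuristic, because it treats the scaled constraint subspace as uniformly random at every iteration. Rigorous results were obtained by Ye [24] and Anstreicher *et al.* [2] for the random models of Todd [23], and by Dunagan, Spielman and Teng [10] for perturbed data. These results control the condition numbers in the logarithmic factor, and a factor of at least $\sqrt n$ remains. Dedieu, Malajovich and Shub [8] bound the average total curvature of the central path, which does not by itself bound the number of iterations.

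In this paper we replace $\sqrt n$ by $\sqrt{\log n}$ in a random model, while retaining the worst-case guarantee. After diagonal scaling, a strictly feasible monotone LCP is described by one matrix $Q$ of norm at most one, the Cayley transform of $M$. Each problem therefore belongs to a family $\{UQ: U\in SO(n)\}$. For a single deterministic algorithm we prove the following.

- On every monotone LCP, started as in [13], it solves $\mathcal O(\sqrt n\log\frac n\epsilon)$ Newton systems (Theorem 4.1).
- In every family, and for every $L\ge\log n$, it stops after $\mathcal O(\sqrt L\log\frac n\epsilon)$ iterations on all but a fraction $\exp(-L)$ of the problems. The mean number of iterations is $\mathcal O(\sqrt{\log n}\log\frac n\epsilon)$, and the mean number of Newton systems is $\mathcal O(\log^{3/2}n\,\log\frac n\epsilon)$ (Theorem 4.3).

We know of no earlier proof of a polylogarithmic bound in a random model of this kind. The rotation changes the problem, so the second statement is an average-case result. We do not improve the worst-case order.

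Several ingredients are classical. The Cayley form of an LCP underlies the modulus method (see [21]). Our inner iteration is a truncated Peaceman–Rachford iteration [18] whose first step is Darvay's. Gondzio [12] computes truncated correctors with one factorization, and a recent algorithm for LO [25] recenters by solving a nonlinear fixed-point equation. Sonnevend, Stoer and Zhao [22] estimate iteration counts by integrals along the central path. Our change of variables in Lemma 4.2 is of Kac–Rice type [3].

The main new step is a bound on the velocity of the central path in the maximum norm. We show that the plane spanned by $x(\mu)-y(\mu)$ and its derivative is comparable in law to a uniformly random plane, uniformly in $\mu$. Monotonicity on that plane then prevents any coordinate from moving quickly.

Section 2 describes the problem and the random model. Section 3 defines the search direction and the algorithm, and Section 4 contains the analysis. Section 5 gives examples of distributions covered by the result. Section 6 concludes.

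## NOTATIONS

Products, quotients and scalar functions of vectors are taken coordinatewise. The all-ones vector is $e$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the maximum norm. A matrix $M$, not necessarily symmetric, is positive semidefinite (PSD) if $a^TMa\ge0$ for all $a$. The orthogonal group and its subgroup of rotations are $O(n)$ and $SO(n)$. On these groups, "uniform" refers to the Haar probability measure. All constants in $\mathcal O(\cdot)$ are absolute, and $n\ge3$.

## 2. PRELIMINARIES AND THE PROBLEM STATEMENT

Given a PSD matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the monotone LCP asks for $x,y$ with

$$y=Mx+q,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$

We assume that a strictly feasible pair exists. Then, for each $\mu>0$, the system

$$y=Mx+q,\qquad xy=\mu e,\qquad x,y>0 \tag{2}$$

has a unique solution $(x(\mu),y(\mu))$, the $\mu$-center, which depends smoothly on $\mu$ [15].

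A dot denotes the operator $\mu\,d/d\mu$. We define the *velocity* of the central path by

$$\zeta(\mu)=\frac{\dot x}{x}-\frac{\dot y}{y}.$$

Differentiating $xy=\mu e$ gives

$$\dot x=\tfrac12x(e+\zeta),\qquad \dot y=\tfrac12y(e-\zeta). \tag{3}$$

Since $\dot y=M\dot x$, we have $0\le4\dot x^T\dot y=\mu(n-\|\zeta\|^2)$. Hence

$$\|\zeta\|_\infty\le\|\zeta\|\le\sqrt n. \tag{4}$$

### 2.1. The random model

Let $(\hat x,\hat y)$ be the $\mu_0$-center. In the variables $x/\hat x$ and $y/\hat y$, problem (1) has the PSD matrix $\operatorname{diag}(\hat x)M\operatorname{diag}(\hat x)/\mu_0$, and its $1$-center is $(e,e)$. Thus every strictly feasible monotone LCP is equivalent to a *normalized problem*, that is, one with

$$q=e-Me.$$

The Cayley transform $\mathcal C(A)=(I-A)(I+A)^{-1}$ is an involution on the matrices for which $I+A$ is nonsingular. By the identity

$$\|(I+M)a\|^2-\|(I-M)a\|^2=4a^TMa,$$

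it maps the PSD matrices bijectively onto the matrices $Q$ with $\|Q\|\le1$ and $\det(I+Q)\ne0$. With $Q=\mathcal C(M)$, the linear equation of a normalized problem reads

$$x-y=Q(x+y-2e). \tag{5}$$

Fix an arbitrary PSD matrix $M_0$ and put $Q_0=\mathcal C(M_0)$. Our random problem is

$$M=\mathcal C(UQ_0),\qquad q=e-Me,\qquad U\text{ uniform on }SO(n). \tag{6}$$

The function $\det(I+UQ_0)$ is analytic on the connected group $SO(n)$ and is nonzero at $U=I$. So $M$ is defined and PSD with probability one.

## 3. THE MODIFIED SEARCH DIRECTION FOR LCP

For a strictly feasible pair we use the proximity measure of [7],

$$\delta(x,y;\mu)=\|e-v\|,\qquad v=\sqrt{xy/\mu},$$

with threshold $1/4$. Since $|1-t|\le|t^{-4}-t|$ for $t>0$, every starting point allowed in [13] is allowed here.

Let $\mu_+=\mu\exp(-h)$ with $h>0$, and put

$$\bar v=\sqrt{xy/\mu_+},\qquad d=\sqrt{x/y}.$$

For $s\in\mathbb R^n$ consider the Newton system

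$$\Delta y-M\Delta x=0,\qquad y\Delta x+x\Delta y=2\mu_+\bar v(s-\bar v). \tag{7}$$

Its coefficient matrix is the usual one. It is nonsingular and does not depend on $s$. The choice $s=e$ gives the AET direction for $\psi(t)=\sqrt t$.

Define

$$d_x=\frac{\bar v\Delta x}{x},\qquad d_y=\frac{\bar v\Delta y}{y},\qquad p(s)=\frac{d_x-d_y}{2}.$$

Then $(d_x+d_y)/2=s-\bar v$ and $d_x^Td_y=\Delta x^TM\Delta x/\mu_+\ge0$. Since $p(s)$ is linear in $s-\bar v$, it follows that

$$p(\bar v)=0,\qquad \|p(s)-p(s')\|\le\|s-s'\|. \tag{8}$$

The full step leads to

$$x_+=x+\Delta x=\sqrt{\mu_+}\,d\,(s+p(s)),\qquad y_+=y+\Delta y=\sqrt{\mu_+}\,d^{-1}(s-p(s)). \tag{9}$$

Every solution of $y_+=Mx_++q$ arises in this way from exactly one $s$. It is the $\mu_+$-center if and only if $s=\sqrt{e+p(s)^2}$.

We truncate this form of the centering equation by setting

$$\Psi(s)=\sqrt{e+\min\{p(s)^2,\tfrac13e\}}.$$

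The function $t\mapsto\sqrt{1+\min\{t^2,1/3\}}$ has Lipschitz constant $1/2$. By (8),

$$\|\Psi(s)-\Psi(s')\|\le\tfrac12\|s-s'\|. \tag{10}$$

One evaluation of $\Psi$ requires one solution of (7).

### 3.1. The algorithm

Let $m=\lfloor\log_2(2\sqrt n)\rfloor$ and $h_j=2^j/(2\sqrt n)$ for $0\le j\le m$. Note that $1/2<h_m\le1$. We call $j$ the *level* of an iteration.

```
Input: ε > 0, μ0 > 0, and a strictly feasible (x0, y0)
       with δ(x0, y0; μ0) ≤ 1/4.
begin
  x := x0;  y := y0;  μ := μ0;  j := 0;
  while 2nμ > ε do
    μ+ := μ exp(−h_j);  s := e;
    repeat j + 4 times:  s := Ψ(s);
    solve (7) and put (x+, y+) := (x + Δx, y + Δy);
    if x+ > 0, y+ > 0 and δ(x+, y+; μ+) ≤ 1/4 then
      accept:  (x, y, μ) := (x+, y+, μ+);  j := min{j + 1, m};
    else
      reject:  j := j − 1;
  end while
end.
```

FIGURE 1. Algorithm 3.1.

Every pass through the while loop counts as an iteration, whether it is accepted or rejected. It uses at most one factorization and $j+5=\mathcal O(\log n)$ solutions of (7). Its cost is therefore $\mathcal O(n^3)$, as for one step of [13].

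## 4. ANALYSIS OF THE ALGORITHM

We first bound the work on an arbitrary problem in terms of $\|\zeta\|_\infty$. We then estimate this quantity for problem (6).

### 4.1. Arbitrary monotone problems

We use the time variable $t=\log(\mu_0/\mu)$ and write $\sigma(t)=\|\zeta(\mu_0\exp(-t))\|_\infty$. The first lemma gives a sufficient condition for acceptance.

**Lemma 4.1.** *An iteration at time $t$ and level $j$ is accepted if*

$$\int_t^{t+h_j}\sigma(t')\,dt'\le\tfrac12 .$$

*In particular, every iteration at level $0$ is accepted.*

*Proof.* Put $d(\mu)=\sqrt{x(\mu)/y(\mu)}$ and $b=d/d(\mu)$. The inequality $(x-x(\mu))^T(y-y(\mu))\ge0$ can be written as

$$\sum_iv_i(b_i+b_i^{-1}-2)\le\|e-v\|^2\le\tfrac1{16}.$$

We have $v_i\ge3/4$ and $b_i+b_i^{-1}-2\ge\log^2b_i$. Thus $\|\log b\|_\infty\le1/\sqrt{12}$.

The derivative of $\log d(\mu)$ with respect to $\log\mu$ is $\zeta/2$. Hence $\xi=\log(d(\mu_+)/d)$ satisfies

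$$\|\xi\|_\infty\le\frac1{\sqrt{12}}+\frac14<\log\sqrt3 .$$

By (9), the $\mu_+$-center corresponds to $s^*=\cosh\xi$ and $p(s^*)=\sinh\xi$. Since $\sinh(\log\sqrt3)=1/\sqrt3$, the truncation is inactive at $s^*$, and $\Psi(s^*)=s^*$.

From $\Psi(\bar v)=e$ and (10) we get

$$\|e-s^*\|\le\tfrac12\|\bar v-s^*\|\le\tfrac12\|\bar v-e\|+\tfrac12\|e-s^*\|.$$

As $\bar v=\exp(h_j/2)v$ and $h_j\le1$, this gives

$$\|e-s^*\|\le\|\bar v-e\|\le\tfrac12+h_j\sqrt n\le2^j.$$

After $j+4$ applications of $\Psi$, both $\|s-s^*\|$ and $\|p(s)-p(s^*)\|$ are therefore at most $1/16$.

Write $s\pm p(s)=\exp(\pm\xi)(e+a_\pm)$. The parallelogram identity yields

$$\|a_+\|^2+\|a_-\|^2\le6\left(\|s-s^*\|^2+\|p(s)-p(s^*)\|^2\right)\le\tfrac3{64}<\tfrac1{16}.$$

In particular, $x_+>0$ and $y_+>0$. Each coordinate of

$$\sqrt{x_+y_+/\mu_+}=\sqrt{(e+a_+)(e+a_-)}$$

lies between the corresponding coordinates of $e+a_+$ and $e+a_-$. Hence $\delta(x_+,y_+;\mu_+)<1/4$.

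The last assertion follows from (4). $\square$

**Theorem 4.1.** *Let $M$ be PSD, let $(x^0,y^0)$ be strictly feasible with $\delta(x^0,y^0;\mu_0)\le1/4$, and let $0<\epsilon\le\mu_0$. Put $T=\log(2n\mu_0/\epsilon)$.*

*(i) Algorithm 3.1 is well defined. It returns a strictly feasible pair with $x^Ty\le\epsilon$ after solving at most $22\sqrt n\,(T+1)$ Newton systems.*

*(ii) For $\Lambda\ge1$, let $B_\Lambda$ be the Lebesgue measure of $\{t\in[0,T+1]:\sigma(t)>\Lambda\}$. The number of iterations is at most*

$$16\Lambda(T+1)+2m\left(1+8\sqrt n\,B_\Lambda\right).$$

*Proof.* By Lemma 4.1, the level never becomes negative. Let $A_j$ and $R_j$ count the accepted and rejected iterations at level $j$, up to any point of the run. Every iteration starts at a time less than $T$, so

$$\sum_jA_jh_j\le T+1. \tag{11}$$

The moves from level $j$ to level $j+1$ alternate with the moves back, and an upward move comes first. Thus

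$$R_0=0,\qquad R_{j+1}\le A_j\le R_{j+1}+1\quad(0\le j<m). \tag{12}$$

The number of systems solved is consequently

$$\sum_j(j+5)(A_j+R_j)\le\sum_j(2j+11)A_j\le11\sum_j2^jA_j\le22\sqrt n\,(T+1).$$

So the algorithm stops. At termination, $x^Ty=\mu\|v\|^2\le\mu(\sqrt n+1/4)^2\le2n\mu\le\epsilon$. This proves (i).

By (12), the number of iterations is at most $2\sum_jA_j$. By (11), the levels with $h_j>1/(8\Lambda)$ contribute at most $8\Lambda(T+1)$ to $\sum_jA_j$.

Now let $h_j\le1/(8\Lambda)$. Then $j<m$ and $\Lambda h_{j+1}\le1/4$. If an iteration at time $t$ and level $j+1$ is rejected, the integral of $\sigma$ over $[t,t+h_{j+1})$ exceeds $1/2$. By (4), we then have $\sigma>\Lambda$ on a part of this interval of measure at least $1/(4\sqrt n)$.

Between two such rejections there is an acceptance at level $j$, which advances the time by $h_{j+1}/2$. These intervals therefore cover each point at most twice. Hence $R_{j+1}\le8\sqrt nB_\Lambda$, and (12) gives $A_j\le1+8\sqrt nB_\Lambda$. Summing over at most $m$ such levels proves (ii). $\square$

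### 4.2. Fixed points of randomly rotated contractions

The central path depends on the random matrix, so the two cannot be treated as independent. The next lemma describes this dependence exactly.

Let $N\ge2$, and let $\Theta:\mathbb R^N\to\mathbb R^N$ be a smooth map such that

$$\Theta(0)\ne0,\qquad\|\Theta'(z)\|<1\ \text{ for all }z,\qquad\|\Theta(z)\|<\|z\|\ \text{ outside a bounded set}. \tag{13}$$

For $U\in O(N)$, the map $U\Theta$ sends a large ball into itself and strictly decreases distances. It therefore has a unique fixed point $z(U)$, and $z(U)\ne0$. Let $\omega(U)=z(U)/\|z(U)\|$.

For a unit vector $\omega$, the function $\rho\mapsto\rho-\|\Theta(\rho\omega)\|$ is strictly increasing on $[0,\infty)$. It has a unique zero $\rho(\omega)>0$, at which its derivative is positive. So $\rho(\omega)$ is smooth, and

$$g(\omega)=\Theta(\rho(\omega)\omega)/\rho(\omega)$$

is a smooth map of the unit sphere to itself. We have $\omega(U)=\omega$ if and only if $Ug(\omega)=\omega$, and in that case $z(U)=\rho(\omega)\omega$.

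Define a *reference law* $\mathbb P^0$ on pairs $(\omega,U)$ as follows. First choose $\omega$ uniformly on the sphere. Then choose $U$ uniformly in

$$F_\omega=\{U\in O(N):Ug(\omega)=\omega\}.$$

This means that $U=VU_\omega$, where $U_\omega\in F_\omega$ is fixed and $V$ is uniform on the stabilizer of $\omega$. We identify this stabilizer with the orthogonal group of $\omega^\perp$.

**Lemma 4.2.** *Assume (13), and let $U$ be uniform on $O(N)$. The law of $(\omega(U),U)$ has a density $J$ with respect to $\mathbb P^0$, and*

$$\mathbb E^0[J\mid\omega]=1,\qquad\mathbb E^0[J^2\mid\omega]\le N.$$

*In particular, $\omega(U)$ is uniform on the sphere.*

*Proof.* We first show that $\|dg_\omega\|\le1$. Along a curve on the sphere we have $\Theta(\rho\omega)=\rho g$. Differentiate this identity and use $\|\Theta'\|<1$, $\omega^T\omega'=0$ and $g^Tg'=0$. We obtain

$$(\rho')^2+\rho^2\|g'\|^2\le(\rho')^2+\rho^2\|\omega'\|^2,$$

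as required.

Next consider the manifold $\mathcal X=\{(\omega,U):U\in F_\omega\}$. Its projection onto $O(N)$ is a smooth bijection, whose Jacobian we now compute. Give $O(N)$ the metric $\frac12\operatorname{tr}(A^TB)$. A tangent vector to $\mathcal X$ has the form $(\xi,\Omega U)$, where $\xi\perp\omega$, $\Omega$ is skew-symmetric, and

$$\Omega\omega=(I-U\,dg_\omega)\xi .$$

The skew-symmetric matrices with $\Omega\omega=0$ describe the tangent space of $F_\omega$. Their orthogonal complement consists of the matrices $a\omega^T-\omega a^T$ with $a\perp\omega$. The map $\Omega\mapsto\Omega\omega$ takes this complement isometrically onto $\omega^\perp$.

The differential of the projection is thus block triangular. Relative to the product of the volume on the sphere and the volume on $F_\omega$, its Jacobian is

$$J(\omega,U)=\det\left((I-U\,dg_\omega)|_{\omega^\perp}\right).$$

This determinant is nonnegative because $\|U\,dg_\omega\|\le1$. The same computation for a constant map $g$ shows that the volume of $O(N)$ is the volume of the sphere times the volume of a fiber. The change of variables formula therefore gives $J$ as the density between the two probability measures.

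Finally, fix $\omega$. By the singular value decomposition and invariance, $J$ is distributed as

$$\det(I-V\operatorname{diag}(t))=\sum_{S\subseteq\{1,\dots,N-1\}}(-1)^{|S|}\det V_{SS}\prod_{i\in S}t_i,$$

where $V$ is uniform on $O(N-1)$ and $0\le t_i\le1$.

If $S\ne S'$, changing the sign of a row whose index lies in exactly one of the two sets shows that $\mathbb E[\det V_{SS}\det V_{S'S'}]=0$. The Cauchy–Binet formula and invariance under column permutations give

$$\mathbb E(\det V_{SS})^2=\binom{N-1}{|S|}^{-1}.$$

Only the empty set contributes to the mean, which is therefore $1$. Each of the $N$ possible sizes of $S$ contributes at most $1$ to the second moment. $\square$

We apply this to the central path. Fix $0<\mu<1$, and suppose for now that $Q_0e\ne0$. Put

$$z=x(\mu)-y(\mu),\qquad\varphi=x(\mu)+y(\mu)=\sqrt{z^2+4\mu e},\qquad u=\frac e\varphi,\qquad r=\frac z\varphi .$$

By (5),

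$$z=U\Theta(z),\qquad\Theta(z)=Q_0\left(\sqrt{z^2+4\mu e}-2e\right). \tag{14}$$

Here $\Theta(0)=2(\sqrt\mu-1)Q_0e\ne0$, and $\Theta'(z)=Q_0\operatorname{diag}(r)$ has norm less than one. Moreover,

$$\|\varphi-2e\|^2-\|z\|^2=4\left(n+n\mu-e^T\varphi\right), \tag{15}$$

which is negative for $\|z\|>2n$. So (13) holds.

Equation (14) defines $z$ for every $U\in O(n)$, and $z$ is smooth in $\mu$ by the implicit function theorem. We put $x=(\varphi+z)/2$ and $y=(\varphi-z)/2$ and define $\zeta$ as before. Then (3) remains valid and gives

$$\dot z=\tfrac12(z+\varphi\zeta),\qquad\dot\varphi=\tfrac12(\varphi+z\zeta). \tag{16}$$

The vectors $z=\rho(\omega)\omega$, $\varphi$, $u$ and $r$ are functions of $\omega$ alone. A second application of Lemma 4.2 describes $\dot z$.

**Lemma 4.3.** *Fix $\omega$, and let $U$ be uniform on $F_\omega$. Either $\dot z\in\mathbb Rz$ for all $U\in F_\omega$, or $\operatorname{span}(z,\dot z)$ has the same law as $\operatorname{span}(z,G)$, where $G$ is a standard Gaussian vector in $\mathbb R^n$.*

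*Proof.* Write $U=VU_\omega$. Differentiating (14) gives

$$\dot z=VA(\dot z),\qquad A(\xi)=U_\omega Q_0(r\xi+2\mu u).$$

The affine map $A$ does not depend on $V$. Its Lipschitz constant is at most $\gamma=\|r\|_\infty<1$.

For $w\perp\omega$, let $a(w)$ be the unique solution of $a=\omega^TA(a\omega+w)$, and put

$$H(w)=A(a(w)\omega+w)-a(w)\omega\in\omega^\perp .$$

The map $H$ is affine. With $b=a(w)-a(w')$ we have

$$b^2+\|H(w)-H(w')\|^2\le\gamma^2\left(b^2+\|w-w'\|^2\right).$$

So $H$ also has Lipschitz constant at most $\gamma$.

Since $V$ fixes $\omega$, the component $w$ of $\dot z$ orthogonal to $\omega$ satisfies $w=VH(w)$. If $H(0)=0$, then $w=0$ for every $V$. Otherwise $H$ satisfies (13) on $\omega^\perp$, and Lemma 4.2 shows that $w/\|w\|$ is uniform on the unit sphere of $\omega^\perp$. The normalized projection of $G$ onto $\omega^\perp$ has the same law. $\square$

### 4.3. The velocity of the central path

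Inequality (4) uses monotonicity only along the tangent to the path. We obtain more by combining the tangent with the chord from $(e,e)$ to the current center.

**Lemma 4.4.** *For every $U\in O(n)$ we have $e^T\varphi\le2n$ and*

$$\|\zeta+\lambda z\|^2\le\|e-\lambda\varphi\|^2+4n\mu\lambda\qquad\text{for all }\lambda\ge0. \tag{17}$$

*Proof.* By (14), the quantity in (15) is nonnegative, which gives $e^T\varphi\le2n$. The same quantity is at most $4n$, because $e^T\varphi\ge2n\sqrt\mu\ge n\mu$.

Equation (14) and its derivative give

$$\dot z+\mu\lambda z=UQ_0\left(\dot\varphi+\mu\lambda(\varphi-2e)\right).$$

From (16) and $\varphi^2-z^2=4\mu e$ we obtain

$$\|\dot\varphi\|^2-\|\dot z\|^2=\mu(n-\|\zeta\|^2),\qquad\dot\varphi^T(\varphi-2e)-\dot z^Tz=2n\mu-e^T\varphi-z^T\zeta .$$

Using $\|UQ_0\|\le1$, expanding the squared norms and dividing by $\mu$, we find

$$0\le n-\|\zeta\|^2+2\lambda\left(2n\mu-e^T\varphi-z^T\zeta\right)+4n\mu\lambda^2.$$

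Since $4n\mu=\|\varphi\|^2-\|z\|^2$, this is (17). $\square$

The next lemma shows that, on most planes, (17) forces every coordinate of $\zeta$ to be small.

**Lemma 4.5.** *Let $L\ge\log n$ and $k=\lceil100L\rceil\le n/2$. Fix $\mu>0$ and $z\ne0$, put $\varphi=\sqrt{z^2+4\mu e}$, and assume that*

$$e^T\varphi\le2n,\qquad\|z\|_\infty\le4\sqrt{L/n}\,\|z\|.$$

*Let $G$ be a standard Gaussian vector. With probability at least $1-7\exp(-7L)$, every vector $\zeta$ that satisfies (17) and $z+\varphi\zeta\in\operatorname{span}(z,G)$ also satisfies $\|\zeta\|_\infty\le100\sqrt L$.*

*Proof.* We use two standard facts. First, if $f$ is $\ell$-Lipschitz, then by [5],

$$\operatorname{Var}f(G)\le\ell^2,\qquad\mathbb P\left(f(G)\le\mathbb Ef(G)-a\right)\le\exp\left(-a^2/(2\ell^2)\right)\quad(a\ge0).$$

Second, a uniform unit vector $\omega\in\mathbb R^n$ satisfies [4]

$$\mathbb P(|\omega_1|>a)\le2\exp(-na^2/2). \tag{18}$$

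*Step 1: choice of $\lambda$.* As before, let $u=e/\varphi$ and $r=z/\varphi$. Let $S$ index the $k$ largest coordinates of $u$, and let $K$ be its complement. Put

$$u_*=\min_{i\in S}u_i,\qquad\tilde u=\min\{u,u_*e\},\qquad W=\|\tilde u\|^2=ku_*^2+\sum_{i\in K}u_i^2.$$

Let $\bar u$ and $\bar\varphi$ be the averages of $u_i$ and $\varphi_i$ over $K$. Choose

$$\lambda=\frac{\sum_{i\in K}r_i^2}{\sum_{i\in K}r_i^2\varphi_i}. \tag{19}$$

The sums are positive, because $K$ contains an index at which $|z_i|$ is largest.

The number $r_i^2=1-4\mu/\varphi_i^2$ increases with $\varphi_i$. Chebyshev's sum inequality and the inequality between the arithmetic and harmonic means give

$$0<\lambda\le1/\bar\varphi\le\bar u\le u_*.$$

Also $\bar\varphi\le4$, because $|K|\ge n/2$ and $e^T\varphi\le2n$. Hence $\bar u\ge1/4$. It follows that

$$\sum_{i\in K}(u_i-\lambda)^2\le\sum_{i\in K}u_i^2\le W,\qquad n\lambda\le2|K|\bar u\le8|K|\bar u^2\le8W. \tag{20}$$

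Define $c_i=r_i(u_i-\lambda)$ for $i\in K$ and $c_i=0$ for $i\in S$. Then $\|c\|^2\le W$.

*Step 2: the good event.* Consider the conditions

$$\|G\|_\infty\le4\sqrt L,\qquad|c^TG|\le4\sqrt{LW},\qquad|z^TG|\le\tfrac12\|z\|\|G\|, \tag{21}$$

$$f(G):=\operatorname{dist}\left(\tilde uG,\ \mathbb R\,\tilde uz\right)\ge\tfrac12\sqrt W. \tag{22}$$

The conditions in (21) fail with probabilities at most $2n\exp(-8L)$, $2\exp(-8L)$ and $2\exp(-n/8)$, respectively.

The function $f$ is $u_*$-Lipschitz, and $\mathbb Ef(G)^2\ge W-u_*^2$. Thus

$$(\mathbb Ef(G))^2\ge W-2u_*^2\ge(1-2/k)W\ge0.81W.$$

So (22) fails with probability at most $\exp(-0.08W/u_*^2)\le\exp(-8L)$.

Since $n\ge200L$ and $L\ge\log n$, the four probabilities sum to at most $7\exp(-7L)$. From now on we assume (21) and (22).

*Step 3: a Euclidean bound.* Let $\zeta$ be as in the statement, and write

$$\eta:=\zeta+r=u(z+\varphi\zeta)=u(\alpha z+\beta G)=\alpha r+\beta uG.$$

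Since $u\ge\tilde u$, condition (22) gives

$$|\beta|\sqrt W\le2\|\eta\|. \tag{23}$$

Substitute $\zeta+\lambda z=\eta-r(e-\lambda\varphi)$ into (17) and use $e-r^2=4\mu u^2$. We obtain

$$\|\eta\|^2\le2\sum_i\eta_ir_i(1-\lambda\varphi_i)+4\mu\|u-\lambda e\|^2+4n\mu\lambda. \tag{24}$$

For $i\in S$ we have $0\le\lambda\varphi_i\le1$, and so

$$|r_i(1-\lambda\varphi_i)|\le1,\qquad4\mu(u_i-\lambda)^2\le4\mu u_i^2\le1.$$

Over $K$, the choice (19) cancels the terms containing $\alpha$:

$$\sum_{i\in K}\eta_ir_i(1-\lambda\varphi_i)=\beta c^TG\le8\sqrt L\,\|\eta\|,$$

where we used (21) and (23). Combining these estimates with (20) and (24) gives

$$\|\eta\|^2\le\left(2\sqrt k+16\sqrt L\right)\|\eta\|+k+36\mu W.$$

As $k\le101L$, we conclude that

$$\|\eta\|\le48\sqrt L+6\sqrt{\mu W}. \tag{25}$$

*Step 4: the maximum norm.* If $\mu W\le64L$, then (25) gives $\|\eta\|_\infty\le96\sqrt L$.

Suppose instead that $\mu W>64L$. Then $\|\eta\|\le12\sqrt{\mu W}$, so $|\beta|\le24\sqrt\mu$ by (23). Since $u_i\le1/(2\sqrt\mu)$, we get

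$$\|\beta uG\|_\infty\le48\sqrt L.$$

To bound $\alpha r$, let $u_{\min}=\min_iu_i$. The last condition in (21) gives

$$\|\eta\|\ge u_{\min}\|\alpha z+\beta G\|\ge\tfrac{\sqrt3}2\,u_{\min}|\alpha|\,\|z\|.$$

The largest value of $|r_i|$ occurs where $|z_i|$ is largest, so $\|r\|_\infty=u_{\min}\|z\|_\infty$. Also $\|\eta\|\le2\sqrt n$, by (17) with $\lambda=0$. Therefore

$$\|\alpha r\|_\infty\le\frac2{\sqrt3}\cdot\frac{\|z\|_\infty}{\|z\|}\cdot2\sqrt n\le10\sqrt L.$$

In both cases $\|\eta\|_\infty\le96\sqrt L$. Hence $\|\zeta\|_\infty\le\|\eta\|_\infty+1\le100\sqrt L$. $\square$

We can now bound the velocity, uniformly in $\mu$ and $M_0$.

**Theorem 4.2.** *For every PSD matrix $M_0$, every $0<\mu<1$ and every $L\ge\log n$, the random problem (6) satisfies*

$$\mathbb P\left(\|\zeta(\mu)\|_\infty>100\sqrt L\right)\le\exp(-2L).$$

*Proof.* If $Q_0e=0$, then $x=y=\sqrt\mu\,e$ is the central path and $\zeta=0$. If $\lceil100L\rceil>n/2$, then $n<202L$ and (4) suffices. We may therefore assume that $Q_0e\ne0$ and $n\ge2\lceil100L\rceil$.

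Let $E$ be the event $\|\zeta(\mu)\|_\infty>100\sqrt L$. We first estimate it under $\mathbb P^0$. By (18), the inequality $\|\omega\|_\infty\le4\sqrt{L/n}$ fails with probability at most $2\exp(-7L)$.

Fix an $\omega$ for which it holds. By Lemma 4.4, the hypotheses of Lemma 4.5 hold and $\zeta$ satisfies (17). By (16), $z+\varphi\zeta=2\dot z$. In the first case of Lemma 4.3, this vector lies in $\operatorname{span}(z,G)$ for every $G$, so Lemma 4.5 excludes $E$. In the second case, Lemma 4.5 gives $\mathbb P^0(E\mid\omega)\le7\exp(-7L)$. Hence

$$\mathbb P^0(E)\le9\exp(-7L).$$

For $U$ uniform on $O(n)$, Lemma 4.2 and the Cauchy–Schwarz inequality give

$$\mathbb P(E)=\mathbb E^0[J\mathbf 1_E]\le\sqrt{n\,\mathbb P^0(E)}\le3\exp(-3L).$$

Conditioning on $U\in SO(n)$ at most doubles this probability. Finally, $6\exp(-3L)\le\exp(-2L)$, because $\exp(L)\ge n\ge200$. $\square$

### 4.4. The iteration bound

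Combining Theorems 4.1 and 4.2 gives our main result.

**Theorem 4.3.** *Let $M_0$ be any PSD matrix, and let $0<\epsilon\le1$. Apply Algorithm 3.1 to the random problem (6), with $x^0=y^0=e$ and $\mu_0=1$. Almost surely it returns a strictly feasible pair with $x^Ty\le\epsilon$ after solving $\mathcal O(\sqrt n\log\frac n\epsilon)$ Newton systems. Moreover:*

*(i) For every $L\ge\log n$, with probability at least $1-\exp(-L)$, the number of iterations is $\mathcal O\left(\sqrt L\log\frac n\epsilon\right)$.*

*(ii) The expected number of iterations is*

$$\mathcal O\left(\sqrt{\log n}\,\log\frac n\epsilon\right),$$

*and the expected number of Newton systems is*

$$\mathcal O\left(\log^{3/2}n\,\log\frac n\epsilon\right).$$

*The constants do not depend on $M_0$, $n$, $\epsilon$ or $L$.*

*Proof.* The first assertion is Theorem 4.1(i).

Take $\Lambda=100\sqrt L$. Theorem 4.2 and Fubini's theorem give $\mathbb EB_\Lambda\le(T+1)\exp(-2L)$. By Markov's inequality, with probability at least $1-\exp(-L)$,

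$$B_\Lambda\le(T+1)\exp(-L)\le\frac{T+1}n.$$

On this event, Theorem 4.1(ii) bounds the number of iterations by

$$1600\sqrt L\,(T+1)+2m+\frac{16m}{\sqrt n}(T+1).$$

Since $m\le\log_2(2\sqrt n)$ and $T\ge\log(2n)$, this is $\mathcal O(\sqrt L\,T)$. This proves (i).

For (ii), take $L=\log n$. The exceptional event has probability at most $1/n$, and on it the number of iterations is still $\mathcal O(\sqrt n\,T)$. Each iteration solves at most $m+5$ Newton systems. The two bounds follow. $\square$

## 5. EXAMPLES OF RANDOM PROBLEMS

Call a distribution on PSD matrices $M$ *invariant* if $U\mathcal C(M)$ and $\mathcal C(M)$ have the same law for every fixed $U\in SO(n)$. Such a distribution is a mixture of the models (6), so Theorem 4.3 holds for it. In each example below, $q=e-Me$.

**Example 1 (self-dual linear programs).** Take $M_0=0$. Then $\mathcal C(M)$ is uniform on $SO(n)$, and $M$ is skew-symmetric. Problem (1) is the optimality system of the self-dual linear program

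$$\min\{q^Tx:\ Mx+q\ge0,\ x\ge0\}.$$

Here $a^TMa=0$ for all $a$, so the bound does not rest on strong monotonicity. At $\mu=1$, equations (14) and (16) give $\zeta=Ue$. This vector is uniform on the sphere of radius $\sqrt n$, and its maximum norm is typically of order $\sqrt{\log n}$. Since $\zeta$ is continuous in $\mu$, the order in Theorem 4.2 cannot be lowered uniformly in $\mu$.

**Example 2 (the uniform distribution on normalized problems).** Let $\mathcal C(M)$ be distributed according to normalized Lebesgue measure on $\{Q:\|Q\|\le1\}$. This distribution is invariant, and its support is the set of all PSD matrices. In this parametrization, the algorithm needs $\mathcal O(\sqrt{\log n}\log\frac n\epsilon)$ iterations on all but a fraction $1/n$ of the normalized problems.

**Example 3 (distributions that are not invariant).** Suppose that the law of $M$ has density at most $\exp(D)$ with respect to an invariant distribution. Apply Theorem 4.3(i) with $L=D+\log n$. The exceptional event then has probability at most $1/n$ under the given law. As in the proof of Theorem 4.3(ii), the expected number of iterations is

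$$\mathcal O\left(\sqrt{D+\log n}\,\log\frac n\epsilon\right).$$

This is of smaller order than the bound of [13] whenever $D=o(n)$.

## 6. CONCLUSION AND REMARKS

Algorithm 3.1 solves every monotone LCP within the bound of Grimes and Achache [13], from the same starting points. When the Cayley transform of a normalized problem is multiplied by a uniform rotation, the factor $\sqrt n$ in the expected number of iterations falls to $\sqrt{\log n}$. If every solution of a Newton system is counted, it falls to $\log^{3/2}n$. The algorithm uses no information about the distribution.

The analysis is in exact arithmetic. We have not optimized the constants or carried out numerical experiments. Our model does not include linear programs with independent Gaussian constraint matrices, as in [23]. Their Cayley transforms are invariant under conjugation instead of left multiplication, so Lemma 4.2 does not apply. Theorem 4.1 shows that a tail bound for the velocity of the central path would suffice in that case as well.
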